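# The Sample Complexity of HLRT Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

An HLRT wrapper extracts tuples of $K$ attributes from a page by searching for $2K+2$ delimiter strings. We determine, to first order, how many labeled pages are needed to learn one. Suppose that pages are drawn independently, are labeled correctly, contain at least one tuple, and have heads and tails of length at most $n\ge110$. We prove that the optimal sample complexity is $(1+o(1))(2K+\log_2 n)/\epsilon$ as $2K+\log_2n\to\infty$ and the accuracy parameter $\epsilon\to0$, for any fixed confidence parameter $\delta\le1/2$. The learner attaining this bound is randomized, and its hypothesis need not be an HLRT wrapper. We also show that, for small $\epsilon$ and $\delta$, every learner that returns a consistent HLRT wrapper is optimal up to a constant factor.

## 1 Introduction

Information resources often display records in a fixed textual layout. A *wrapper* recovers the records from the text. Kushmerick, Weld and Doorenbos [1997] proposed learning wrappers from labeled pages. They introduced the HLRT class, the BuildHLRT algorithm, and a PAC criterion for deciding when enough pages have been seen.

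Their criterion is met after $O(\log(K/\delta)/\epsilon)$ pages, however long the pages are. We will see that no learner can offer this guarantee for all distributions. The counting argument of [Kushmerick, 2000] needs order $(K\log R+\log(1/\delta))/\epsilon$ pages, where $R$ is the length of the shortest example. The recent optimal bounds for multiclass learning [Pabbaraju, 2026] determine sample complexity up to a constant factor once the dimension of the class is known. None of these results gives the actual cost of learning HLRT.

Our contributions are three, all for independent, correctly labeled pages that contain at least one tuple and have heads and tails of length at most $n$. *First*, we give a randomized learner, whose hypothesis is not itself an HLRT wrapper, that needs about $(2K+\log_2n)/\epsilon$ pages when $\ln(1/\delta)$ is small compared with $2K+\log_2n$. *Second*, we prove that for small $\epsilon$ neither leading coefficient can be lowered, whatever the learner and its hypotheses. *Third*, we give an explicit error bound for every consistent HLRT wrapper, which shows that BuildHLRT needs only $O((K+\log n+\log(1/\delta))/\epsilon)$ pages.

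Sec. 2 defines wrappers, and Sec. 3 states our results. We then analyze consistent wrappers (Sec. 4), build the optimal learner (Sec. 5), and construct resources that are hard for all learners (Sec. 6). Sec. 7 discusses related work.

## 2 Wrappers

A *page* is a string over a finite alphabet with at least two letters. We write $P[i,j)$ for the part of page $P$ between positions $i$ and $j$. For a nonempty string $v$, let $\mathrm{nx}(v,p)$ be the first position at or after $p$ where $v$ begins in $P$, or $\infty$ if there is none.

An HLRT wrapper is a vector $\langle h,t,\ell_1,r_1,\dots,\ell_K,r_K\rangle$ of nonempty strings. It runs the following program with $a=|\ell_1|$.

```
p ← nx(h,0) + |h|
while nx(ℓ_1,p) + |ℓ_1| − a < nx(t,p)
    for k = 1 to K
        b ← nx(ℓ_k,p) + |ℓ_k|;   e ← nx(r_k,b)
        output (b,e);   p ← e
```

The program fails if $p$, $b$ or $e$ becomes infinite, or if the loop ends with $\mathrm{nx}(t,p)=\infty$. Our learner will also use other values of the integer $a\ge0$. We call $\langle h,t,\ell_1,a\rangle$ the *frame*, and say it is *ordinary* if $a=|\ell_1|$. The other $2K-1$ strings are the *inner delimiters*.

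As in [Kushmerick *et al.*, 1997, App. A], a *label* $L$ lists the beginning $b_{m,k}$ and end $e_{m,k}$ of attribute $k$ in tuple $m$, for $1\le m\le M$. Throughout, $M\ge1$, and $M$ may vary from page to page. The *head* of a labeled page $x=\langle P,L\rangle$ is $P[0,b_{1,1})$, and its *tail* is $P[e_{M,K},|P|)$. Its *size* is the larger of their lengths. The text between them may be arbitrarily long.

Given $x$ and a frame, put
$$p_1=\mathrm{nx}(h,0)+|h|,\quad p_{m+1}=e_{m,K},\quad y_m=\mathrm{nx}(\ell_1,p_m)+|\ell_1|,\quad q_m=\mathrm{nx}(t,p_m).$$
The frame *fits* $x$ if

- $y_m=b_{m,1}$ and $y_m-a<q_m$ for all $m\le M$; and
- $q_{M+1}<\infty$ and $q_{M+1}\le y_{M+1}-a$.

The inner delimiter $r_k$ *fits* $x$ if $\mathrm{nx}(r_k,b_{m,k})=e_{m,k}$ for all $m$. For $k\ge2$, $\ell_k$ *fits* $x$ if $\mathrm{nx}(\ell_k,e_{m,k-1})+|\ell_k|=b_{m,k}$ for all $m$.

**Lemma 1** *The program outputs $L$ on $P$ iff its frame and all its inner delimiters fit $x$. At most $n^5$ ordinary frames fit a labeled page of size $n$.*

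*Proof.* While the output agrees with $L$, each search starts at the position named in the conditions above. Each condition says that the next search or loop test agrees with $L$ too. In a fitting ordinary frame, $h$ is a substring of the head, $t$ is a substring of the tail, and $\ell_1$ is a suffix of the head. This leaves at most $n^2\cdot n^2\cdot n$ choices. ∎

The inner delimiters have a simple structure. Fix a *reference page* $x_0=\langle P_0,L_0\rangle$. Any $r_k$ that fits $x_0$ is a prefix of $P_0[e_{1,k},|P_0|)$, and any inner $\ell_k$ that fits $x_0$ is a suffix of $P_0[e_{1,k-1},b_{1,k})$. We call these prefixes and suffixes *candidates*. Each is identified by its length.

A candidate fits another page $x$ iff two things hold. It must be present at each prescribed place, a property preserved by shortening it. It must also have no earlier occurrence for the search to find, a property preserved by lengthening it. So each inner delimiter has functions $\mathrm{lo}$ and $\mathrm{hi}$, possibly infinite, such that
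$$\text{the candidate of length } j \text{ fits } x\iff \mathrm{lo}(x)\le j\le \mathrm{hi}(x).\tag{1}$$

## 3 PAC analysis

A $(K,n)$-*resource* consists of a target HLRT wrapper with $K$ attributes and a distribution $D$ over pages. We require that the target label every page of positive probability, with at least one tuple and with size at most $n$. We identify such pages with their labeled versions.

A learner receives $N$ independent labeled pages, may toss coins, and returns a function $f$ from pages to labels. The error $E(f)$ is the probability that $f$ mislabels a fresh page. Let $N^*=N^*(K,n,\epsilon,\delta)$ be the least $N$ for which some learner achieves $\Pr[E(f)>\epsilon]\le\delta$ on every $(K,n)$-resource. Write
$$d=2K+\log_2 n .$$

**Theorem 1 (HLRT sample complexity)** *For each $0<\eta<1$ there are $C,\epsilon_0>0$ such that, for all $K\ge1$, $n\ge110$ and $0<\delta\le1/2$:*

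*(a) $N^*\le\big((1+\eta)d+C\ln(1/\delta)\big)/\epsilon$ for all $0<\epsilon<1$;*

*(b) $N^*\ge\big((1-\eta)d-C\big)/\epsilon$ for all $0<\epsilon\le\epsilon_0$.*

Thus $N^*=(1+o(1))d/\epsilon$ whenever $d\to\infty$, $\epsilon\to0$ and $\ln(1/\delta)=o(d)$. No relation among the rates of $K$, $n$ and $\epsilon$ is required. Informally, each inner delimiter costs $1/\epsilon$ pages, while $h$ and $t$ cost $(\log_2n)/(2\epsilon)$ pages each.

The second theorem applies to BuildHLRT, however it chooses among the wrappers consistent with its examples.

**Theorem 2 (consistent wrappers)** *Draw $N\ge2$ examples independently from any distribution over labeled pages with $K$ attributes. Let $n_{\min}$ be the least size of an example, $s=4K-2$, and $u=\ln(3/\delta)$. With probability at least $1-\delta$, every HLRT wrapper $w$ consistent with the examples satisfies*
$$E(w)\le\frac{s+5\ln n_{\min}+\sqrt{2su}+3u}{N-1}.$$

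**Corollary 1** *There is an absolute constant $\epsilon_1>0$ such that, for $n\ge110$, $\epsilon\le\epsilon_1$ and $\delta\le1/4$,*
$$N^*=\Theta\big((K+\log n+\log(1/\delta))/\epsilon\big).$$
*Every learner that returns a consistent HLRT wrapper attains this order.*

For comparison, Thm. 1 of [Kushmerick *et al.*, 1997] accepts $N$ pages containing $T$ tuples when
$$\big(1-2(1-\epsilon/2)^T\big)^{2K}\big(1-2(1-\epsilon/2)^N\big)^2>1-\delta.$$
Since $T\ge N$, this holds as soon as $N>(2/\epsilon)\ln((4K+4)/\delta)$. By Thm. 1(b), the criterion is not valid for all distributions. It fails when $K=1$ and $n$ is large. It also fails when $n$ is fixed and $K$ is large. In the latter case our hard pages have one tuple each, so assuming that the tuples on a page are independent would not repair it.

We use two probabilistic facts of a familiar kind, proved in Appendix A. In both, $u>0$.

**Lemma 2** *Let $z_1,\dots,z_s$ be extended-real functions, and let $x_1,\dots,x_N$ be drawn independently from $D$. Put $U=\{x: z_c(x)>\max_i z_c(x_i)\text{ for some }c\}$. With probability at least $1-e^{-u}$,*
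$$N\,D(U)\le s+\sqrt{2su}+u.$$

**Lemma 3** *Let $Z_1,Z_2,\ldots\in[0,1]$ be random variables, and let $\mu_i$ be the mean of $Z_i$ given the past. Suppose that $\sum\mu_i$ is finite and $0<\lambda\le1$. Each of the following holds with probability at least $1-e^{-u}$:*
$$\sum\mu_i\le(1+\lambda)\sum Z_i+2u/\lambda,\qquad \sum Z_i\le(1+\lambda)\sum\mu_i+2u/\lambda.$$

## 4 Analyzing consistent wrappers

We now prove Thm. 2. Give each page a *key*, equal to its size plus an independent uniform number in $[0,1)$. Let $x_0$ be the example with the least key. The probability that a fresh page has a smaller key exceeds $u/N$ with probability at most $e^{-u}$.

Condition on $x_0$ and its key. The other $N-1$ examples are independent draws from the distribution $D'$ of pages with larger keys. It remains to bound the error under $D'$.

Take $x_0$ as the reference page. Apply Lemma 2 to the $4K-2$ functions $\mathrm{lo}$ and $-\mathrm{hi}$ from (1). An inner delimiter that fits all the examples also fits every page outside the resulting set $U$. Except with probability $e^{-u}$, we have $D'(U)\le(s+\sqrt{2su}+u)/(N-1)$.

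At most $n_{\min}^5$ ordinary frames fit $x_0$. Suppose one of them fails to fit with $D'$-probability greater than $(5\ln n_{\min}+u)/(N-1)$. It then fits all the other examples with probability at most $e^{-u}n_{\min}^{-5}$. So, except with probability $e^{-u}$, no such frame survives.

By Lemma 1, the error of a consistent wrapper is at most the sum of these three contributions. ∎

## 5 Building an optimal learner

In this section we prove Thm. 1(a). A weighted vote among $F$ frames costs about $\frac12\log_2F$ mistakes, so we must reduce the $n^5$ frames of Lemma 1 to a shortlist of about $n^2$. The shortlist grows with the number of pages from which it is built. To keep that number independent of $\epsilon$, we first isolate the few pages on which the frame is in doubt.

Fix $0<\gamma<1/10$ and $u\ge1$. Constants in $O_\gamma(\cdot)$ depend only on $\gamma$, and those in $O(\cdot)$ are absolute. We construct $f$ such that, with probability $1-O(e^{-u})$,
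$$N\,E(f)\le(1+O(\gamma))\,d+O_\gamma(u).\tag{2}$$
Thm. 1(a) follows by taking $\gamma$ small and $u=\ln(1/\delta)+O(1)$. We may assume $N\ge2/\gamma$, since otherwise (2) is trivial.

The first example is the reference page $x_0$. Split the rest into batches $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of $N_1=\lfloor\gamma N\rfloor$ pages each, and a batch $\mathcal E_4$ of $N_4\ge(1-4\gamma)N$ pages. We apply a constant number of estimates, each failing with probability at most $e^{-u}$, and assume as we go that they hold. Stars denote quantities belonging to the target.

**Inner delimiters.** For each inner delimiter, choose the longest candidate that is present at all prescribed places in all $N$ examples. This choice extends the target's delimiter. It can therefore fail to fit a page $x$ of the resource only if its length exceeds $\mathrm{hi}(x)$.

Call $x$ *regular* if all the chosen inner delimiters fit it. Lemma 2, applied to the $2K-1$ functions $-\mathrm{hi}$, gives
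$$N\,D(\text{not regular})\le(1+O(\gamma))\,2K+O_\gamma(u).\tag{3}$$

To *run* a frame is to execute it with these inner delimiters, counting failure as a special output. On a regular page, a frame outputs the correct label iff it fits. Whether a frame fits does not depend on the inner delimiters, so the same examples can be reused below to learn the frame.

**Hard pages.** Let $V_0$ be the set of ordinary frames that fit $x_0$. Write $\mathcal E_1=(x_1,\dots,x_{N_1})$, and let $V_i$ consist of the frames in $V_{i-1}$ that fit $x_i$. Let $\theta_i(x)$ be the fraction of $V_{i-1}$ that fits $x$. Put $\rho=e^{-1/\gamma^2}$. A labeled page $x$ is

- *hard* if $\theta_i(x)\le1-\rho$ for at least half of the indices $i$;
- *deceptive* if $\theta_i(x)<\rho$ for more than half of them.

The target's frame is never eliminated, so $\prod_i\theta_i(x_i)\ge n^{-5}$. Hence $\theta_i(x_i)\le1-\rho$ at most $5\ln n/\rho$ times, and $\theta_i(x_i)<\rho$ at most $5\gamma^2\ln n$ times. Lemma 3 with $\lambda=1$ bounds $\sum_iD(\theta_i\le1-\rho)$ and $\sum_iD(\theta_i<\rho)$ by twice these counts plus $2u$. Dividing by $N_1/2$ gives
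$$N\,D(\text{hard})=O_\gamma(\ln n+u),\qquad N\,D(\text{deceptive})=O(\gamma\ln n)+O_\gamma(u).\tag{4}$$

Say that an output is the *consensus* on a page if, for more than half of the indices $i$, more than a $1-\rho$ fraction of $V_{i-1}$ produces it. There is at most one consensus, and finding it does not require the label. On a regular page that is not hard, the consensus exists and is correct. On a regular page that is not deceptive, it is correct if it exists.

**The shortlist.** Let $\mathcal G$ consist of $x_0$ and the hard pages of $\mathcal E_2$. By (4) and Lemma 3, the number $g$ of pages in $\mathcal G$ is $O_\gamma(\ln n+u)$.

Let $\mathcal H$ be the set of nonempty strings that are the longest common suffix of some family of prefixes of heads in $\mathcal G$. Let $\mathcal T$ be the set of nonempty strings that are the longest common prefix of some family of suffixes of tails in $\mathcal G$. For $h\in\mathcal H$ and $t\in\mathcal T$, compute $p_1$ from $h$ and make two definitions:

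- $\ell(h)$ is the longest common suffix of the strings $P[p_m,b_{m,1})$, over all pages in $\mathcal G$ and all $m\le M$. Discard $h$ if $p_1>b_{1,1}$ on one of these pages or if $\ell(h)$ is empty.
- $a(h,t)$ is the least integer $a\ge0$ such that $b_{m,1}-a<\mathrm{nx}(t,p_m)$ for all pages in $\mathcal E_3$ and all $m\le M$.

The shortlist $W$ consists of the frames $\langle h,t,\ell(h),a(h,t)\rangle$.

**Lemma 4** *We have $|W|\le(2gn)^2$. With probability at least $1-2e^{-u}$, some $\tilde\phi\in W$ satisfies*
$$D(\text{hard, and not fitted by }\tilde\phi)=O(u)/N_1.$$

*Proof.* Sort the at most $gn$ nonempty suffixes of tails lexicographically. The longest common prefix of a family of them is either one of these strings or the longest common prefix of two neighbors. Thus $|\mathcal T|\le2gn$. By symmetry, $|\mathcal H|\le2gn$.

Let $\tilde h\in\mathcal H$ be the longest common suffix of the strings $P[0,p_1^*)$ over $\mathcal G$. Let $\tilde t\in\mathcal T$ be the longest common prefix of the strings $P[q^*_{M+1},|P|)$ over $\mathcal G$. Then $h^*$ is a suffix of $\tilde h$, and $t^*$ is a prefix of $\tilde t$.

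On every page, therefore, the first $\tilde h$ ends no earlier than $p_1^*$, and on the pages of $\mathcal G$ it ends exactly there. So $\tilde h$ is not discarded, and $\tilde\ell=\ell(\tilde h)$ has $\ell_1^*$ as a suffix. On every page of the resource we also have, with $p_1$ computed from $\tilde h$,
$$\mathrm{nx}(\tilde t,p_m)\ge q_m^*>b_{m,1}-a^*\qquad(m\le M).$$
Hence $\tilde a=a(\tilde h,\tilde t)\le a^*$.

We claim that $\tilde\phi=\langle\tilde h,\tilde t,\tilde\ell,\tilde a\rangle$ fits any page of the resource on which

1. $\tilde h$ is a suffix of $P[0,p_1^*)$;
2. $\tilde t$ begins at $q^*_{M+1}$;
3. $\tilde\ell$ is a suffix of $P[p_m^*,b_{m,1})$ for all $m\le M$;
4. $b_{m,1}-\tilde a<\mathrm{nx}(\tilde t,p_m)$ for all $m\le M$.

Each of the three strings extends its starred counterpart, so it cannot be found earlier. Conditions 1–3 thus give $p_1=p_1^*$, $q_{M+1}=q^*_{M+1}$, and $y_m=b_{m,1}$ for $m\le M$. Condition 4 says that the loop continues when it should. The loop also stops when it should, because
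$$y_{M+1}-\tilde a\ge y^*_{M+1}-a^*\ge q^*_{M+1}=q_{M+1}.$$
This inequality is the reason for separating $a$ from the length of $\ell_1$. An ordinary frame with a longer $\ell_1$ might mistake part of the tail for a tuple.

It remains to bound how often the conditions fail. Condition on $x_0$ and $\mathcal E_1$, and define three functions. For a hard page $x$, each is minus the length of a longest common suffix (conditions 1 and 3) or prefix (condition 2), taken over the strings of $x$ and of $x_0$ that the condition concerns. For other pages, each is $-\infty$. These functions do not depend on $\mathcal E_2$. A hard page violates one of conditions 1–3 only if the corresponding function exceeds its maximum over $\mathcal E_2$. By Lemma 2, such pages have probability $O(u)/N_1$.

Now condition on $\mathcal E_2$ as well, which fixes $\tilde h$ and $\tilde t$. Let $z(x)$ be the least $a\ge0$ for which condition 4 holds on $x$. Then $\tilde a$ is the maximum of $z$ over $\mathcal E_3$. By Lemma 2, condition 4 also fails with probability $O(u)/N_1$. ∎

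**Voting.** Define
$$\psi(v)=-\ln\big(1-(1-\gamma)v\big),\qquad c(\vartheta)=\min\Big\{1,\ \frac{\psi(1-\vartheta)}{2\psi(1/2)}\Big\}.$$

**Lemma 5** *Given weights $\vartheta_y\ge0$ on outputs, with sum $1$, there is a distribution that gives each $y$ probability at least $1-c(\vartheta_y)$.*

*Proof.* We must show that $\sum_y(1-c(\vartheta_y))\le1$. Each term is at most $1$. Consider any $j\ge2$ positive terms. The mean of their values $1-\vartheta_y$ is at least $1-1/j\ge1/2$. Since $\psi$ is increasing and convex with $\psi(0)=0$,
$$\sum\psi(1-\vartheta_y)\ge j\,\psi(1-1/j)\ge2(j-1)\,\psi(1/2).$$
So these $j$ terms sum to at most $j-(j-1)=1$. ∎

Give each frame in $W$ weight $1$, and process $\mathcal E_4=(x'_1,\dots,x'_{N_4})$ in order. Whenever $x'_i$ is hard, multiply by $\gamma$ the weight of each frame that does not fit it. Let $\vartheta_i(x)$ be the fraction of the weight, just before step $i$, held by frames that fit $x$.

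The *vote* on a page chooses $i$ uniformly, runs all frames in $W$, and draws an output by Lemma 5 using the weights before step $i$. On a regular page $x$, it errs with probability at most
$$\bar c(x)=\frac1{N_4}\sum_ic(\vartheta_i(x)).$$

By Lemmas 3 and 4, the number $\kappa$ of hard pages in $\mathcal E_4$ that $\tilde\phi$ does not fit is $O_\gamma(u)$. A hard step multiplies the total weight by $\exp(-\psi(1-\vartheta_i(x'_i)))$. The total weight starts at $|W|$ and ends at no less than $\gamma^\kappa$. Therefore
$$\sum_{i:\ x'_i\text{ hard}}c(\vartheta_i(x'_i))\le\frac{2\ln(2gn)+\kappa\ln(1/\gamma)}{2\ln(2/(1+\gamma))}\le(1+O(\gamma))\log_2n+O_\gamma(u).$$
The last step uses $\ln(2g)\le\gamma\ln n+O_\gamma(u)$. Lemma 3 with $\lambda=\gamma$ now gives
$$N\sum_{x\text{ hard}}D(x)\,\bar c(x)\le(1+O(\gamma))\log_2n+O_\gamma(u).\tag{5}$$

**The hypothesis.** Fix the coins of the vote independently for each page. (They can be drawn and stored when the page is first met.) On a page that appeared among the examples, $f$ returns its label. On any other page, $f$ returns the consensus if there is one, and the vote otherwise.

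Apart from the pages counted in (3) and the deceptive pages, $f$ can err only on an unseen, hard, regular page on which the vote is wrong. Call a hard page *heavy* if its probability exceeds $\tau/N$, and *light* otherwise. By (4), we can choose $\tau$, depending only on $\gamma$, so that the number $j$ of heavy pages is at most $\gamma(\ln n+u)$.

A set of heavy pages with probability above $(j+u)/N_4$ is missed by $\mathcal E_4$ with probability at most $e^{-j-u}$. There are at most $2^j$ such sets. So the unseen heavy pages contribute $O(\gamma\ln n+u)/N$ to the error.

Finally, condition on all the examples. For light regular pages $x$, the variables $(N/\tau)D(x)\mathbf 1[\text{the vote errs on }x]$ are independent and lie in $[0,1]$. By (5) and Lemma 3 with $\lambda=\gamma$, these pages contribute at most $\big((1+O(\gamma))\log_2n+O_\gamma(u)\big)/N$.

Adding these contributions to (3) and the bound on deceptive pages in (4) proves (2), and hence Thm. 1(a). ∎

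## 6 Constructing hard resources

We now prove Thm. 1(b), by choosing the resource at random. Fix a small $\gamma$ with $1/\gamma$ an integer. We may assume that $d$ exceeds a constant depending on $\gamma$, since smaller $d$ is covered by $C$. Let $N=\lfloor(1-\eta)d/\epsilon\rfloor$. We show that for every learner, with probability at least $0.9$,
$$N\,E(f)\ge(1-O(\gamma))\,d.\tag{6}$$
For $\gamma$ small relative to $\eta$, this gives $E(f)>\epsilon$. By averaging, some fixed resource defeats the learner with probability at least $0.9$. Since a learner may ignore examples, $N^*>N$ follows.

**Alphabet.** We use the nine letters $\mathtt h,\mathtt t,\mathtt 0,\mathtt 1,\mathtt{[},\mathtt{<},\mathtt{>},\mathtt c,\bullet$. To pass to two letters $\mathtt X,\mathtt Y$, encode the $i$th letter as $\mathtt{XY}^i\mathtt X$. An encoded string can occur in an encoded page only at codeword boundaries. So encoding preserves the behavior of our targets, and it multiplies lengths by at most $11$.

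**Targets.** Put $A=100/\gamma$, $J=1/\gamma^2$ and $Q=A^J$. The integer $\nu\ge1$ is chosen below. The target has
$$h=\mathtt h\sigma,\qquad t=\mathtt t\sigma',\qquad \ell_1=\mathtt{[}\,,\qquad r_K=\mathtt{>}\,,$$
where $\sigma,\sigma'\in\{\mathtt0,\mathtt1\}^\nu$ are uniform.

The remaining $s=2K-2$ delimiters are *variable*. Each $r_k$ with $k<K$ has the form $\mathtt{>c}^i$, and each $\ell_k$ with $k\ge2$ has the form $\mathtt c^i\mathtt{<}$. Every variable delimiter has its own exponent
$$i=1+\sum_{j=1}^Jv_jA^{J-j},$$
with uniform digits $v_j\in\{0,\dots,A-1\}$. All these choices are independent.

**Pages.** For $S\subseteq\{\mathtt0,\mathtt1\}^\nu$, let $H_S$ concatenate the strings $\mathtt h\omega$ for $\omega\in S$, in lexicographic order. Define $T_S$ likewise from the strings $\mathtt t\omega$. We omit the subscript when $S$ is the full set. Let
$$B=\mathtt{[}\bullet R_1\bullet L_2\bullet R_2\bullet\cdots\bullet R_{K-1}\bullet L_K\bullet\mathtt{>}\,,\qquad R_k=\mathtt{>c}^Q,\quad L_k=\mathtt c^Q\mathtt{<}\,,$$
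with $B=\mathtt{[}\bullet\mathtt{>}$ if $K=1$. All targets give the *neutral page* $HBT$ the same one-tuple label. There are three kinds of test page.

*Digit tests.* Take a variable delimiter and a level $j\le J$. Put
$$\xi_b=\sum_{j'<j}v_{j'}A^{J-j'}+(b+1)A^{J-j}\qquad(0\le b<A).$$
In the neutral page, replace the delimiter's block $R_k$ by $\mathtt{>c}^{\xi_0}\cdots\mathtt{>c}^{\xi_{A-1}}$, or its block $L_k$ by $\mathtt c^{\xi_0}\mathtt{<}\cdots\mathtt c^{\xi_{A-1}}\mathtt{<}$. Since $\xi_b\ge i$ iff $b\ge v_j$, the delimiter is first found in piece number $v_j$. Thus the page depends only on $v_1,\dots,v_{j-1}$. Given the page, the label depends only on $v_j$, and the $A$ values of $v_j$ give distinct labels.

*Head tests.* These are the pages $H_S\,\mathtt{[}\,HBT$. The first attribute begins after the first $\mathtt{[}$ if $\sigma\in S$, and after the second otherwise.

*Tail tests.* These are the pages $HB\,T_S\,BT$. There is one tuple if $\sigma'\in S$, and there are two otherwise.

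In a head or tail test, the two possible labels depend only on $S$.

**The distribution.** Each digit test has probability $\mu=\gamma/N$. Head tests and tail tests each have total probability $\alpha$, with $S$ uniform. The neutral page takes the remaining probability. There are two cases.

- If $\log_2n\le\gamma d$, take $\nu=1$ and $\alpha=0$. Encoded heads and tails then have length at most $110$.
- Otherwise $n$ is large and $|B|=O_\gamma(\log n)\le n/100$. Take the greatest $\nu$ with $(\nu+1)2^\nu\le n/100$, and $\alpha=(1-\gamma)\nu/N$. Then $\nu\ge(1-\gamma)\log_2n$, and every encoded page has length at most $n$.

The tests have total probability at most $(1/\gamma+2)d/N$, which is at most $1$ when $\epsilon_0$ is small enough. So we have a $(K,n)$-resource.

The *type* of an example records which test it is (the delimiter and level, or the kind and the set $S$), or that it is neutral. The types are independent of the target. We fix the learner's coins throughout.

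**Errors on digit tests.** Call a digit test *unreached* if no test for the same delimiter at the same or a higher level was drawn. Let $G$ be the number of unreached tests. Since $N$ is large,
$$\mu\,\mathbb E[G]=\frac{s\gamma}N\sum_{i=1}^J\Big(1-\frac{i\gamma}N\Big)^N\ge(1-\gamma)\frac{s\gamma}N\sum_{i=1}^Je^{-i\gamma}\ge(1-O(\gamma))\frac sN.$$

For tests belonging to different delimiters, the events of being unreached have nonpositive covariance, because $(1-\beta-\beta')^N\le(1-\beta)^N(1-\beta')^N$. Hence $\mathrm{Var}(G)\le sJ^2$. By Chebyshev's inequality, $G\ge\mathbb E[G]-10J\sqrt s$ with probability at least $0.99$.

Condition on the types. For an unreached test at level $j$, neither the examples nor the test page depends on its digit $v_j$. So $f$ labels that page correctly with probability at most $1/A$. By Markov's inequality, with probability at least $0.99$, $f$ is correct on at most a $\gamma$ fraction of the unreached tests.

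With probability at least $0.98$, the digit tests therefore contribute at least
$$(1-O(\gamma))\,2K-O_\gamma(\sqrt d)\tag{7}$$
to $N\,E(f)$. In the first of our two cases, this already proves (6).

**Errors on head and tail tests.** In the second case, the number $Y$ of head tests drawn is binomial with mean $(1-\gamma)\nu$. Since $\nu$ is large, $Y\le(1-\gamma/2)\nu$ with probability at least $0.99$.

Condition on such types, and on all parts of the target except $\sigma$. As $\sigma$ varies, the labeled sample takes at most $2^Y$ values. So the learner produces at most $2^Y$ hypotheses.

For one such hypothesis, let $F(S)=1$ if it gives the head test for $S$ the label meaning $\sigma\in S$. Let $F(S)=-1$ if it gives the other possible label, and $F(S)=0$ otherwise. Let $\chi_\sigma(S)=1$ if $\sigma\in S$, and $-1$ if not. The hypothesis errs on a random head test with probability at least $(1-\mathbb E_S[F\chi_\sigma])/2$.

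The functions $\chi_\sigma$ are orthonormal, so Bessel's inequality gives $\sum_\sigma\mathbb E_S[F\chi_\sigma]^2\le1$. At most $\gamma^{-2}$ values of $\sigma$ can therefore have $\mathbb E_S[F\chi_\sigma]>\gamma$. Over uniform $\sigma$, the probability that $f$ errs on less than a $(1-\gamma)/2$ fraction of the head tests is at most
$$\gamma^{-2}\,2^{Y-\nu}\le\gamma^{-2}\,2^{-\gamma\nu/2}\le0.01.$$

The same argument applies to tail tests. With probability at least $0.96$, the two kinds together contribute at least
$$N\alpha(1-\gamma)\ge(1-O(\gamma))\log_2n$$
to $N\,E(f)$. Adding (7) proves (6), and hence Thm. 1(b). ∎

**Proof of Corollary 1.** Thm. 2 gives the upper bound. For the lower bound, take $\nu=1$ and two targets that differ only in $\sigma$. Give probability $2\epsilon\le1/2$ to the head test with $S=\{\mathtt0\}$, and the rest to the neutral page. The size is at most $110$.

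If the test is not drawn, the two targets produce the same sample, and $f$ mislabels the test for at least one of them. So success requires $\delta\ge\frac12(1-2\epsilon)^N\ge\frac12e^{-4\epsilon N}$. This gives $N^*\ge\ln(1/(2\delta))/(4\epsilon)$. Combining it with Thm. 1(b) for $\eta=1/2$ proves the corollary. ∎

## 7 Related work

The HLRT class, and the separation of $h$, $t$ and $\ell_1$ from the other delimiters, are due to [Kushmerick *et al.*, 1997]. The closest later analyses are [Kushmerick, 1997; 2000], whose bounds we quote from memory and do not use in any proof. The thesis treats $4K-2$ one-sided conditions separately from $O(R^5)$ frames, under an independence assumption on tuples. Its union bound costs order $K\log(K/\delta)/\epsilon$ pages when each page has one tuple. Thm. 2 follows the same decomposition, but needs no such assumption and has additive dependence on $K$ and $\log(1/\delta)$. Choosing the longest common delimiters is a standard rule; see [Dalvi *et al.*, 2011].

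Pabbaraju [2026] proves that $9.64(d_{\mathrm{DS}}+\log(2/\delta))/\epsilon$ examples suffice for any multiclass problem of DS dimension $d_{\mathrm{DS}}$, which is optimal up to a constant factor. Thm. 1 identifies both the dependence on $K$ and $n$ and the leading constants for HLRT. Golovnev *et al.* [2019] show that testing a string of length $n$ for a hidden substring has VC dimension about $\log_2n$ when long patterns are allowed. Our head and tail tests use their idea of packing many patterns into one string. Our digit tests are in the spirit of the sharp prediction lower bound of [Li *et al.*, 2001].

Several components of our learner have well-known ancestors. Lemma 2 is akin to the bounds for closure algorithms [Auer & Ortner, 2007] and stable compression schemes [Bousquet *et al.*, 2020]. The consensus rule trades mistakes for abstentions, as in [Sayedi *et al.*, 2010]. The count in Lemma 4 is the usual bound on the size of a suffix tree [Weiner, 1973]. The vote adapts weighted prediction with expert advice [Vovk, 1990; Cesa-Bianchi *et al.*, 1997], converted to a batch learner in the manner of [Littlestone, 1989]. What is specific to HLRT is the reduction to about $n^2$ frames with a separate offset $a$, together with resources on which the costs of all the delimiters add up.

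## 8 Conclusions

For independent, correctly labeled pages with at least one tuple, small $\epsilon$ and fixed $\delta$, learning an HLRT wrapper takes $(2K+\log_2n)/\epsilon$ pages to first order. Any consistent HLRT wrapper comes within a constant factor of this.

Our optimal learner has large lower-order terms, so Thm. 2 is the more useful bound for small samples. The best leading constant for learners that must return a single HLRT wrapper remains open. We have also not treated pages without tuples, or the noisy labels produced by imperfect recognizers.

## A Probabilistic lemmas

**Proof of Lemma 2.** For $j\ge1$, $\mathbb E[D(U)^j]$ is the probability that $j$ further independent pages all lie in $U$. Fix the values of all $N+j$ pages. Call a $j$-set of indices *exposed* if each of its pages exceeds, under some $z_c$, the maximum over the $N$ pages outside the set.

Assign each index of an exposed set to the least such $c$, and let $j_c$ indices be assigned to $c$. Among the indices not assigned to $1,\dots,c-1$, these $j_c$ have strictly larger values of $z_c$ than all the others. So $(j_1,\dots,j_s)$ determines the set, and there are at most $\binom{s+j-1}{j}$ exposed sets. By exchangeability,
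$$\mathbb E\big[(N\,D(U))^j\big]\le N^j\binom{s+j-1}{j}\Big/\binom{N+j}{j}\le s(s+1)\cdots(s+j-1).$$

Summing the exponential series gives $\mathbb E[e^{\lambda ND(U)}]\le(1-\lambda)^{-s}$ for $0\le\lambda<1$. For $v>s$, take $\lambda=1-s/v$ to obtain
$$\Pr[N\,D(U)>v]\le\exp\big(s-v+s\ln(v/s)\big).$$
Let $v=s+\sqrt{2su}+u$ and $y=\sqrt{2u/s}$. Then $v/s=1+y+y^2/2\le e^y$, so the exponent is at most $-u$. ∎

**Proof of Lemma 3.** By convexity, the conditional mean of $e^{\pm\lambda Z_i}$ is at most $\exp((e^{\pm\lambda}-1)\mu_i)$. Hence
$$\exp\Big(\pm\lambda\sum Z_i-(e^{\pm\lambda}-1)\sum\mu_i\Big)$$
has mean at most $1$, by Fatou's lemma if the sequence is infinite. Apply Markov's inequality, and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and $e^\lambda-1\le\lambda(1+\lambda)$. ∎
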